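# Uncertainty sampling and noisy labels: sharp rates for retrained linear classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling fits a classifier to the labels collected so far, queries the unlabeled point closest to its boundary, and repeats. With noisy labels and a misspecified model, it has not been known whether this loop converges. Mussmann and Liang (2018b) interpreted it as descent on the zero-one loss, but left convergence open. In this work, we settle the question when the inputs are isotropic log-concave and the Bayes classifier is a halfspace. Suppose that the label bias at distance $u$ from the Bayes boundary is of order $u^\gamma$. Logistic regression on random examples can then be inconsistent. We show that with $T$ queries of uncertainty sampling, the same learner finds the Bayes boundary, with average excess risk $\tilde O\big((d/T)^{\min\{1,(1+\gamma)/(2\gamma)\}}\big)$. The algorithm uses no knowledge of the noise. The rate beats passive learning for every $\gamma>0$, and it is minimax optimal among active learners for $\gamma\ge1$. For $\gamma<1$, we prove that the last iterate converges and that the algorithm saturates at the rate $1/T$.

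## 1 Introduction

Uncertainty sampling (Lewis and Gale, 1994) is the most common method of active learning. The practitioner holds a large pool of unlabeled points and can afford only a few labels. At each step, they train a classifier on the labeled points and ask for the label of the point on which it is least confident. For a linear classifier, this is the point nearest to the separating hyperplane (Schohn and Cohn, 2000; Tong and Koller, 2001). With logistic regression, the method remains a strong baseline (Yang and Loog, 2018).

The method is hard to analyze for two reasons. First, every query depends on all the earlier noisy labels, and no exploration or reweighting corrects the resulting bias. Second, the learner minimizes a convex surrogate loss. Unless the noise happens to follow the model behind that loss, this gives the wrong classifier even with unlimited random data.

Mussmann and Liang (2018b) observed that the first effect can repair the second. They showed that one step of the method approximates a preconditioned stochastic gradient step on a smoothed zero-one loss. As Raj and Bach (2022) point out, this does not give a convergence analysis. The guarantees we know of replace retraining by gradient steps, allow only two rounds of selection, or assume a well-specified model. We review them in Section 5. Here we analyze the loop itself, with one fixed pool, one greedy query per step, and exact retraining on all the labels.

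### 1.1 Connection to minimax rates in active learning

The value of active learning depends on the noise near the Bayes boundary. Suppose that $|\mathbb E[Y\mid X]|$ is of order $u^\gamma$ at distance $u$ from that boundary. This is the noise model of Castro and Nowak (2008), with their exponent $\kappa=1+\gamma$. The case $\gamma=0$ is bounded (Massart) noise. Up to logarithms, the excess risks after $T$ labels compare as follows.

| Method | $0\le\gamma<1$ | $\gamma\ge1$ |
|---|---|---|
| Logistic regression, random queries | can be inconsistent | can be inconsistent |
| Best passive learner | $T^{-(1+\gamma)/(1+2\gamma)}$ | $T^{-(1+\gamma)/(1+2\gamma)}$ |
| **Logistic regression, uncertainty sampling (this work)** | $T^{-1}$ | $T^{-(1+\gamma)/(2\gamma)}$ |
| Best active learner | $T^{-(1+\gamma)/(2\gamma)}$, exponential if $\gamma=0$ | $T^{-(1+\gamma)/(2\gamma)}$ |

Intuitively, a query on the current boundary does little to improve the fit, so the training objective stays close to that of the zero predictor. If the boundary were often wrong, the labels would correlate with the Bayes direction, and a multiple of that direction would fit much better than zero. The boundary must therefore be nearly right most of the time.

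### 1.2 Contributions

- We prove that uncertainty sampling with retraining finds the Bayes boundary under misspecified noise. The result covers logistic regression with its usual regularization $\lambda=1$, as well as other smooth convex losses (Theorem 1).
- For $\gamma\ge1$, we show that the rate is minimax optimal in both $d$ and $T$, up to logarithms (Corollary 1 and Theorem 3).
- For $\gamma<1$, we prove that the trained classifier converges without any post-processing, and we determine the exact exponent of $T$ (Theorems 2 and 4).

## 2 Learning with uncertainty sampling

### 2.1 Setup

Let $d\ge4$, and let $\mu$ be a log-concave distribution on $\mathbb R^d$ with mean zero and identity covariance. An example is a pair $(X,Y)$ with $X\sim\mu$ and $Y\in\{-1,1\}$. We write $f(x)=\mathbb E[Y\mid X=x]$.

**Notation.** We denote by $|v|$ the Euclidean norm and by $\|M\|$ the operator norm, and we set $|v|_M^2=v^\top Mv$. The angle between two vectors is $\angle(v,w)\in[0,\pi]$. Its sine is a metric on lines through the origin.

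**Definition 1 (Admissible loss).** A loss $\ell:\mathbb R\to[0,\infty)$ is admissible if it is convex, $\ell'$ is Lipschitz, $\ell'(0)<0$, and $\ell$ is strongly convex on some interval $[-2a,2a]$ with $a>0$.

The logistic, probit, squared and squared hinge losses are admissible.

**Definition 2 (Uncertainty sampling).** Draw a pool of $N$ independent examples with hidden labels. Query the first $n_0\ge0$ of them, called the seed set, and denote them by $(x_s,y_s)_{0\le s<n_0}$. For $t=n_0,\dots,T$, compute
$$\theta_t=\operatorname*{argmin}_{\theta\in\mathbb R^d}F_t(\theta),\qquad F_t(\theta)=\sum_{s<t}\big[\ell(y_s\langle\theta,x_s\rangle)-\ell(0)\big]+\frac\lambda2|\theta|^2 .$$
Set $w_t=\theta_t/|\theta_t|$, or $w_t=e_1$ if $\theta_t=0$. If $t<T$, let $x_t$ be the unqueried pool point minimizing $|\langle w_t,x\rangle|$, and query its label $y_t$.

Subtracting $\ell(0)$ does not affect the algorithm. It only ensures that $F_t(0)=0$.

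### 2.2 Noise conditions

**Definition 3 (Noise of order $\gamma$).** Let $w^*$ be a unit vector, $\gamma\ge0$ and $b\in(0,1)$. The noise has order $\gamma$ if, for all $x$,

- **(N1)** $f(x)\operatorname{sign}\langle w^*,x\rangle\ge b\min\{1,|\langle w^*,x\rangle|^\gamma\}$ whenever $\langle w^*,x\rangle\neq0$;
- **(N2)** $|f(x)|\le1-b$ whenever $|\langle w^*,x\rangle|\le b$.

It has exact order $\gamma$ if, in addition,

- **(N3)** $|f(x)|\le|\langle w^*,x\rangle|^\gamma/b$, with the convention $0^0=1$.

Condition (N1) makes $w^*$ the Bayes direction. Condition (N2) says that labels near its boundary are indeed noisy. Within these bounds, $f$ is an arbitrary measurable function of all $d$ coordinates.

We write $\mathcal E(w)$ for the excess zero-one risk of $x\mapsto\operatorname{sign}\langle w,x\rangle$. Under noise of exact order $\gamma$, it is comparable to $\angle(w,w^*)^{1+\gamma}$ (Lemma 7). These conditions do not make the surrogate loss consistent.

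**Proposition 1 (Random queries can fail).** *Let $\mu$ be Gaussian and $\ell$ the logistic loss. For every $\gamma\ge0$, there is noise of exact order $\gamma$ for which the minimizer of $\theta\mapsto\mathbb E\,\ell(Y\langle\theta,X\rangle)$ is not a multiple of $w^*$.*

**Standing assumptions.** From now on, $\ell$ is admissible and the noise has order $\gamma$. The letters $c,C$ denote positive constants that depend only on $\ell,b,\gamma$ and may change from line to line. For $T\ge2$ and $\delta\in(0,1/2)$, we put
$$L=\log(T/\delta),\qquad D=dL^4 .$$
In every statement about uncertainty sampling, we assume that
$$1\le\lambda\le d,\qquad n_0\le D,\qquad T\ge C_0D,\qquad N\ge(T/\delta)^{21},$$
where $C_0=C_0(\ell,b,\gamma)$ is large enough.

## 3 Convergence of uncertainty sampling

### 3.1 The law of the queries

Selecting points by a score restricts the data distribution to a set defined by that score. Ayed and Hayou (2023, Proposition 3) make this precise in the limit, for one fixed score. We need a finite-sample version in which the score changes after each query. Let $\mu_{w,\zeta}$ be the law of $X\sim\mu$ given $\langle w,X\rangle=\zeta$.

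**Definition 4 (Section process).** A section process has the seed set and training rule of Definition 2, and is adapted to a filtration $(\mathcal F_t)$ in which $\mathcal F_t$ contains the first $t$ examples. For each $t\ge n_0$, there is an $\mathcal F_t$-measurable offset $\zeta_t$ with $|\zeta_t|\le T^{-4}$ such that $x_t\sim\mu_{w_t,\zeta_t}$ given $\mathcal F_t$, and $\mathbb E[y_t\mid\mathcal F_t,x_t]=f(x_t)$.

**Proposition 2.** *Uncertainty sampling can be coupled with a section process so that both produce the same $T$ examples with probability at least $1-\delta/2$.*

### 3.2 Behavior of the training objective

Our main tool is the advantage of the trained model over the zero predictor,
$$\Phi_t=F_t(0)-F_t(\theta_t)=-\min_\theta F_t(\theta).$$
With random queries, $\Phi_t$ grows linearly in $t$. With uncertainty sampling, it barely grows.

**Proposition 3.** *With probability at least $1-\delta$, we have $\Phi_t\le CD$ for all $t\le T$.*

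For the squared loss, a bound of this kind is the potential argument behind the second-order Perceptron (Cesa-Bianchi et al., 2005) and logarithmic regret (Hazan et al., 2007). For the logistic loss, that argument loses a factor exponential in $\max_s|\langle\theta_t,x_s\rangle|$, because points with a large margin provide almost no curvature. We show that label noise keeps most past queries at a bounded margin. This gives curvature in $d-1$ directions. The remaining direction is handled by a determinant bound that does not depend on $d$.

### 3.3 Rates of convergence

**Theorem 1.** *With probability at least $1-\delta$,*
$$\frac1T\sum_{t=n_0}^{T-1}\big(\sin\angle(w_t,w^*)\big)^{1+\gamma}\le C\Big(\frac DT\Big)^{\min\{1,\frac{1+\gamma}{2\gamma}\}} .$$

The exponent is $1$ when $\gamma=0$. The theorem needs no seed set and no warm start.

The proof compares $\theta_T$ with multiples of $w^*$. Write $R_t=\sin\angle(w_t,w^*)$. Condition (N1) implies that $y_t\langle w^*,x_t\rangle$ has conditional mean at least $cR_t^{1+\gamma}$. This positivity near a wrong boundary also underlies the algorithms of Diakonikolas et al. (2020), Zhang et al. (2020) and Zhang and Li (2021). Together with Proposition 3, it yields
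$$\Big(\sum_tR_t^{1+\gamma}\Big)^2\le CD\Big(D+\sum_tR_t^2\Big).$$
The transition at $\gamma=1$ comes from comparing the two sums.

Theorem 1 locates the boundary but does not say which side is positive. The seed set decides this. Let $\hat w_t\in\{w_t,-w_t\}$ have nonnegative inner product with $\sum_{s<n_0}y_sx_s$. To obtain a single classifier, let $\hat w$ be the medoid of $(\hat w_t)_{T/2\le t<T}$, that is, the one with the smallest total angle to the others. Neither choice affects the queries.

**Corollary 1.** *Let $n_0\ge dL^2$. With probability at least $1-\delta$,*
$$\angle(\hat w,w^*)\le C(D/T)^{1/\max\{1+\gamma,\,2\gamma\}} .$$
*If the noise has exact order $\gamma$, then on the same event both $\mathcal E(\hat w)$ and $\frac1T\sum_{t=n_0}^{T-1}\mathcal E(\hat w_t)$ are at most $C(D/T)^{\min\{1,(1+\gamma)/(2\gamma)\}}$.*

When $\gamma<1$, no post-processing is needed.

**Theorem 2 (Last iterate).** *Let $\gamma<1$ and $n_0\ge dL^2$. With probability at least $1-\delta$,*
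$$\angle(w_t,w^*)\le(dL)^C\,T^{-1/(1+\gamma)}\qquad\text{for all }T/2\le t\le T .$$

### Applications: Massart noise and unknown link functions

**Corollary 2.** *Let $n_0\ge dL^2$, and suppose that one of the following holds.*

1. *The label $\operatorname{sign}\langle w^*,x\rangle$ is flipped with an arbitrary probability $\eta(x)\in[\eta_0,\eta_1]\subset(0,1/2)$.*
2. *We have $f(x)=\varphi(\langle w^*,x\rangle)$, where $\varphi$ is nondecreasing and Lipschitz, $\varphi(0)=0$ and $\varphi'(0)>0$.*

*Then $\mathcal E(\hat w)\le CdL^4/T$ with probability at least $1-\delta$, where $C$ depends on $\ell$ and on $(\eta_0,\eta_1)$ or $\varphi$.*

These are the cases $\gamma=0$ and $\gamma=1$ of Corollary 1.

## 4 Optimality and saturation

We first show that for $\gamma\ge1$, no algorithm with a pool of polynomial size improves on Corollary 1 by more than logarithmic factors.

**Theorem 3 (Minimax lower bound).** *Let $\mu$ be Gaussian, $\gamma>0$, $b\le2^{-\gamma-2}$ and $N\ge T\ge d$. Consider any algorithm that queries $T$ labels from a pool of size $N$ and returns a direction $\tilde w$. There are a target $w^*$ and noise of exact order $\gamma$ such that, with probability at least $1/3$,*
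$$\angle(\tilde w,w^*)\ge\frac{c}{\sqrt{\log N}}\Big(\frac dT\Big)^{1/(2\gamma)} .$$
*If the queries are chosen uniformly at random, the same holds with exponent $1/(1+2\gamma)$.*

Since $\max\{1+\gamma,2\gamma\}<1+2\gamma$, uncertainty sampling has a better exponent than passive learning for every $\gamma>0$.

For $\gamma<1$, our upper bound is weaker than Theorem 3 allows. The next result shows that this gap is a property of the algorithm.

**Theorem 4 (Saturation).** *Let the noise have exact order $\gamma<1$, and let $n_0\ge dL^2$ and $T\ge(dL)^C$. With probability at least $1-\delta$,*
$$\frac1T\sum_{T/2\le t\le T}\sin\angle(w_t,w^*)\ge(dL)^{-C}\,T^{-1/(1+\gamma)} .$$
*In particular, the average excess risk of these iterates is at least $(dL)^{-C}/T$, whichever way they are oriented.*

This holds for every distribution satisfying the assumptions. The norm of $\theta_t$ stays polylogarithmic in $T$, while each new label moves $\theta_t$ by about $1/t$. The boundary therefore keeps fluctuating, even when the data would allow a much more precise estimate.

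## 5 Related work

### 5.1 Analyses of uncertainty sampling

These fall into four groups.

1. *Local analysis.* Mussmann and Liang (2018b) relate a retraining step to the gradient of the zero-one loss. Our results give global convergence and rates when the Bayes classifier is linear.
2. *Gradient updates.* Raj and Bach (2022) query at random with a margin-dependent probability and take one gradient step per label. They assume separation with a margin, or a small amount of noise, and leave Tsybakov noise to future work. Liu and Li (2023) describe such updates through an equivalent loss.
3. *Two-stage variants.* Mussmann and Liang (2018a) and Ţifrea et al. (2023) choose all the queries with a classifier trained on the seed set. The latter show that this can be worse than random sampling when $T\ll d$. We work in the opposite regime.
4. *Well-specified models.* Cavallanti et al. (2011), Dekel et al. (2012) and Agarwal (2013) analyze selective sampling when $f$ follows a known linear or generalized linear model. In one dimension, sampling at the current estimate of a root is a classical sequential design (Lai and Robbins, 1982; Wu, 1985; Ying and Wu, 1997).

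### 5.2 Other active learners for noisy halfspaces

Castro and Nowak (2008) identified the minimax exponents for thresholds, and Theorem 3 adapts their argument to our setting. Margin-based algorithms (Balcan et al., 2007; Balcan and Long, 2013) shrink a band around the boundary on a schedule. Wang and Singh (2016) adapt to unknown Tsybakov noise, but must minimize the empirical zero-one loss.

Efficient algorithms were developed by Awasthi et al. (2015), Yan and Zhang (2017), Zhang et al. (2020) and Zhang and Li (2021). The last of these also treats the pointwise condition (N1). Their schedules depend on the noise parameters, and they converge faster than uncertainty sampling under Massart noise. Our results show that for $\gamma\ge1$, the optimal rate requires no band, no schedule and no knowledge of the noise.

## 6 Discussion and limitations

### 6.1 Iterates and orientation

For $\gamma\ge1$, we control the average iterate and the medoid, and we orient them with the seed set. We do not prove that the last iterate converges in this range. For $\gamma<1$, Theorems 2 and 4 match in $T$ up to logarithms, but not in $d$.

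### 6.2 Losses and noise

Definition 1 excludes the hinge loss, which has no curvature near zero. Condition (N2) excludes clean labels, although it can always be enforced by flipping each label with probability $1/4$. We assume throughout that the Bayes classifier is a homogeneous halfspace. We do not show convergence to a stationary point of the zero-one loss for arbitrary distributions.

### 6.3 Pool size

The pool has polynomial size, but the exponent $21$ is large and we have not optimized it. It is used only in Proposition 2.

## A Proofs

We first record some facts about section processes. "With high probability" means with probability at least $1-\delta/20$. Once Proposition 2 is proved, we work with a section process and intersect fewer than ten such events. Since $C_0$ is chosen last, $T$ and $L$ may be assumed larger than any given constant.

Put $P_s=I-w_sw_s^\top$ for $s\ge n_0$. For seed indices, put $P_s=I$, $w_s=0$ and $\zeta_s=0$. Let $R_s=|P_sw^*|$. For every $\mathcal F_s$-measurable vector $v$,
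$$\langle v,x_s\rangle=|P_sv|\,\xi+\zeta_s\langle v,w_s\rangle. \tag{1}$$
By Lemma 4, the conditional density of $\xi$ at $u$ is at most $Ce^{-c|u|}$, and it is at least $c$ on $[-c,c]$. Apply this to $w^*$ and to an orthonormal basis of the range of $P_s$. With high probability, for all $s<T$,
$$|x_s|\le C\sqrt d\,L\le T,\qquad|\langle w^*,x_s\rangle|\le CLR_s+T^{-4}. \tag{2}$$
Finally, $F_t(\theta_t)\le0$ and $\ell\ge0$ give $|\theta_t|^2\le2T\ell(0)$, so $|\theta_t|\le T$.

### A.1 Proof of Proposition 1

Let $g(u)=\frac12\operatorname{sign}(u)\min\{1,|u|^\gamma\}$. Write $x^{(i)}$ for the coordinates of $x$, take $w^*=e_1$, and set
$$f(x)=g(x^{(1)})\Big(1+\tfrac12\operatorname{sign}(x^{(1)}x^{(2)})\Big).$$
Conditions (N1)–(N3) hold with $b=1/4$. The logistic risk is strictly convex and coercive, with gradient $\frac12\mathbb E[(\tanh(\langle\theta,X\rangle/2)-f(X))X]$. At every multiple of $e_1$, the second coordinate of this gradient equals $-\frac14\mathbb E|g(X^{(1)})|\,\mathbb E|X^{(2)}|\neq0$. ∎

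### A.2 Proof of Proposition 2

Let $\bar\zeta=\delta^2T^{-18}$. In the pool algorithm, write $\zeta_t=\langle w_t,x_t\rangle$ and $S_t=\{x:|\langle w_t,x\rangle|<|\zeta_t|\}$.

**Step 1: the offsets are small.** The slabs $\{|\langle w,x\rangle|\le\bar\zeta\}$, for unit $w$, have mass at least $c\bar\zeta$ and form a class of VC dimension $O(d)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), a sample of size $C\bar\zeta^{-1}(d\log(1/\bar\zeta)+L)$ meets all of them, except with probability $\delta/(20(T+1))$. The pool contains $T+1$ disjoint samples of this size. Hence, with high probability, every such slab contains more than $T$ pool points, and $|\zeta_t|\le\bar\zeta$ for all $t$.

**Step 2: the coupling.** Consider i.i.d. points and an atomless score. Given the point with the smallest score, the others are i.i.d. conditioned on having a larger score. By induction, given the first $t$ examples, the unqueried points are i.i.d. from $\mu$ conditioned to avoid $\bigcup_{n_0\le s<t}S_s$. Given also $\zeta_t$, the point $x_t$ has law $\mu_{w_t,\zeta_t}$ conditioned to avoid this union.

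While the two processes agree, draw $\zeta_t$ from its conditional law in the pool algorithm. If $|\zeta_t|>\bar\zeta$, declare failure. Otherwise, the section process draws $x_t\sim\mu_{w_t,\zeta_t}$. If this point avoids the earlier slabs, both processes use it and its label. If not, the pool algorithm redraws until it does, and we declare failure. After a failure, the section process uses zero offsets.

It remains to bound, in the section process, the probability that $|\langle w_s,x_t\rangle|\le\bar\zeta$ for some $n_0\le s<t$.

**Step 3: the hyperplanes are separated.** Let $\varepsilon=\delta T^{-15}$ and $n_0\le s\le t<T$. We claim that
$$\mathbb P\big(\text{(2) holds and }\sin\angle(w_s,w_{t+1})\le\varepsilon\big)\le CT^{12}\varepsilon .$$
By optimality, $\nabla F_t(\theta_{t+1})=q\,y_tx_t$ with $q=-\ell'(y_t\langle\theta_{t+1},x_t\rangle)$. Strong convexity gives $|\theta_{t+1}-\theta_t|\le|q||x_t|$. On (2), it follows that $|q+\ell'(0)|\le C(T\bar\zeta+|q|T^2)$, and therefore $|q|\ge cT^{-2}$. Moreover, $\nabla F_t$ is $CT^3$-Lipschitz.

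If $\sin\angle(w_s,w_{t+1})\le\varepsilon$, then $\theta_{t+1}$ is within $2\varepsilon T$ of one of at most $3/\varepsilon$ equally spaced points $v$ on the segment $[-Tw_s,Tw_s]$. For this $v$, the point $x_t$ is within $CT^6\varepsilon$ of the span of $\nabla F_t(v)$.

For each grid point, $\nabla F_t(v)$ is $\mathcal F_t$-measurable. Since $d\ge4$, there are two orthonormal vectors orthogonal to both $w_t$ and $\nabla F_t(v)$. By Lemma 4, the two corresponding coordinates of $x_t$ are both at most $CT^6\varepsilon$ in absolute value with probability at most $CT^{12}\varepsilon^2$. Summing over the grid proves the claim.

**Step 4: conclusion.** If $\sin\angle(w_s,w_t)>\varepsilon$, then (1) gives $\mathbb P(|\langle w_s,x_t\rangle|\le\bar\zeta\mid\mathcal F_t)\le C\bar\zeta/\varepsilon$. The coupling thus fails with probability at most
$$\frac\delta{10}+CT^2\Big(T^{12}\varepsilon+\frac{\bar\zeta}\varepsilon\Big)\le\frac\delta2 .\qquad∎$$

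### A.3 Proof of Proposition 3

We need three lemmas. With $a$ as in Definition 1, define
$$H_t(\theta)=I+\sum_{s<t}\mathbf 1\{|\langle\theta,x_s\rangle|\le a\}\,x_sx_s^\top,\qquad H_t=H_t(\theta_t),\qquad h_t=x_t^\top H_t^{-1}x_t .$$

**Lemma 1 (One step).** *We always have $\Phi_{t+1}-\Phi_t\le\ell(0)$. For $t\ge n_0$, we have $\Phi_{t+1}-\Phi_t\le C\min\{1,h_t\}+CT^{-3}$.*

**Proof.** By definition,
$$\Phi_{t+1}-\Phi_t=\max_\Delta\Big\{\ell(0)-\ell(y_t\langle\theta_t+\Delta,x_t\rangle)-\big[F_t(\theta_t+\Delta)-F_t(\theta_t)\big]\Big\}.$$
The first claim follows because $\ell\ge0$ and the bracket is nonnegative.

Suppose that $|\Delta|_{H_t}\le a$. Every point counted in $H_t$ then has margin in $[-2a,2a]$ on the whole segment from $\theta_t$ to $\theta_t+\Delta$. Since $\nabla F_t(\theta_t)=0$ and $\lambda\ge1$, the bracket is at least $c|\Delta|_{H_t}^2$. By convexity along rays, it is at least $c\min\{|\Delta|_{H_t}^2,|\Delta|_{H_t}\}$ for every $\Delta$.

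By convexity of $\ell$, the first two terms add up to at most $|\ell'(0)|(T^{-3}+\sqrt{h_t}\,|\Delta|_{H_t})$. If $h_t$ is below a small constant, the maximum is therefore at most $Ch_t+CT^{-3}$. Otherwise, we use the first claim. ∎

**Lemma 2 (Curvature).** *On the intersection of (2) with an event of high probability, for all $t\le T$ and $|\theta|\le T$,*
$$H_t(\theta)+CdL\,I\succeq c\sum_{s<t}(1+|P_s\theta|)^{-3}P_s .$$

**Proof.** Fix $\theta$ and a unit vector $v$, and let
$$\chi_s=\mathbf 1\{|\langle\theta,x_s\rangle|\le a/2\}\min\{1,\langle v,x_s\rangle^2\}.$$
By (1), the indicator equals one with conditional probability at least $c/(1+|P_s\theta|)$. Also, $|\langle v,x_s\rangle|<\tau|P_sv|$ has conditional probability at most $C\tau$. Taking $\tau=c'/(1+|P_s\theta|)$ with $c'$ small gives
$$\mathbb E[\chi_s\mid\mathcal F_s]\ge c(1+|P_s\theta|)^{-3}|P_sv|^2 .$$
Apply Lemma 5 with $z=CdL$ to all pairs $(\theta,v)$ in a $T^{-5}$-net, which has at most $e^{Cd\log T}$ elements.

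By (2), passing from a net point to a nearby pair changes $\langle\theta,x_s\rangle$ by less than $a/2$. It changes $\langle v,x_s\rangle^2$ and the lower bound above by $O(T^{-3})$. The sum of these errors is absorbed by $CdL$. ∎

**Lemma 3 (Most past hyperplanes are close).** *There is a constant $K\ge1$ such that, on the intersection of (2) with an event of high probability, for all $CdL\le t\le T$,*
$$\#\{s<t:|P_s\theta_t|>K\}\le t/10 .$$

**Proof.** Fix $|\theta|\le T$ and $J\ge2$. By (1), the event $|\langle w^*,x_s\rangle|\le b$ has conditional probability at least $c$. The event $|\langle\theta,x_s\rangle|<J$ has conditional probability at most $CJ/|P_s\theta|$. On the first event, each label has probability at least $b/2$, by (N2). Hence there are constants $c_1,C_1$, independent of $J$, such that
$$\mathbb P(y_s\langle\theta,x_s\rangle\le-J\mid\mathcal F_s)\ge c_1\mathbf 1\{|P_s\theta|\ge C_1J\}.$$
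Apply Lemma 5 on a $T^{-5}$-net, and use the net point nearest to $\theta_t$. This gives
$$\#\{s<t:|P_s\theta_t|>C_1J+1\}\le C\,\#\{s<t:y_s\langle\theta_t,x_s\rangle\le-J/2\}+CdL .$$
Each point counted on the right has loss at least $|\ell'(0)|J/2$. The total loss of $\theta_t$ is at most $t\ell(0)$, because $F_t(\theta_t)\le0$. The right side is therefore at most $Ct/J+CdL$. Choose $J$ to be a large constant and set $K=C_1J+1$. ∎

We can now prove the proposition. Let $t_0=\max\{n_0,\lceil CdL\rceil\}$ with $C$ large. By Lemma 1, $\Phi_t\le CD$ for $t\le t_0$.

The matrix $H_t$ is $\mathcal F_t$-measurable, and (1) gives $\mathbb E[x_tx_t^\top\mid\mathcal F_t]\preceq CP_t+2T^{-8}I$. Apply Lemma 5 to $\min\{1,h_t\}$ and use Lemma 1. With high probability,
$$\max_{t\le T}\Phi_t\le CD+C\sum_{t_0\le t<T}\operatorname{tr}(P_tH_t^{-1}). \tag{3}$$

**Step 1: all directions but one.** Let $A_t$ be the sum of the $P_s$ over those $s<t$ with $|P_s\theta_t|\le3K$. By Lemma 3, this sum has $n\ge0.9t$ terms. We can write $A_t=nI-W$ with $W\succeq0$ and $\operatorname{tr}W\le n$. The second smallest eigenvalue of $A_t$ is thus at least $n/2$.

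Lemma 2 gives $H_t+CdL\,I\succeq cA_t$. For $t\ge t_0$, the second smallest eigenvalue of $H_t$ is therefore at least $ct$. Since $H_t\succeq I$, we also get $CdL\,H_t\succeq I+A_t$. Expand the trace in an eigenbasis of $H_t$. The smallest eigenvalue contributes at most $\|P_tH_t^{-1}P_t\|$, so
$$\operatorname{tr}(P_tH_t^{-1})\le\frac{Cd}t+CdL\,\|P_t(I+A_t)^{-1}P_t\| . \tag{4}$$

**Step 2: grouping the steps.** Partition the times $t_0\le t<T$ according to the pair
$$\big(\lfloor\log_2t\rfloor,\ \lfloor\log_2\max\{1,|\theta_t|\}\rfloor\big).$$
There are at most $CL^2$ classes. We claim that $|P_s\theta_t|\le3K$ whenever $s<t$ are in the same class.

This is clear if $|\theta_t|\le3K$, so assume otherwise. Then $|\theta_s|\ge|\theta_t|/2$. Let $2^j\le s<t<2^{j+1}$. Since $(s+t)/10<2^j$, Lemma 3 provides an index $i<2^j$ with $|P_i\theta_s|\le K$ and $|P_i\theta_t|\le K$. It is not a seed index, because $|\theta_t|>K$. The triangle inequality for the sine metric, through $w_i$, gives
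$$|P_s\theta_t|=|\theta_t|\sin\angle(\theta_s,\theta_t)\le|\theta_t|\Big(\frac K{|\theta_s|}+\frac K{|\theta_t|}\Big)\le3K .$$

**Step 3: the last direction.** By Step 2, $A_t$ includes $P_s$ for every earlier $s$ in the class of $t$. Lemma 6 then shows that the norms in (4) sum to at most $CL$ over each class. Hence the sum in (3) is at most $CdL+CdL\cdot L^2\cdot L\le CD$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Let $Z_s=y_s\langle w^*,x_s\rangle$ and $G_s=\mathbb E[Z_s\mid\mathcal F_s]$. By (1), we have $|\langle w^*,x_s\rangle|\ge cR_s$ with conditional probability at least $1/2$. Condition (N1) therefore gives
$$G_s\ge cR_s^{1+\gamma}. \tag{5}$$

The exponential tail in (1) implies that
$$\mathbb E[e^{-\alpha(Z_s-G_s)}\mid\mathcal F_s]\le e^{C\alpha^2(R_s^2+T^{-8})}$$
whenever $0<\alpha\le T^2$ and $\alpha R_s\le c$. Form the corresponding supermartingale, skipping the steps with $\alpha R_s>c$. Apply the maximal inequality, with a union bound over starting times and dyadic values of $\alpha$. With high probability,
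$$\sum_{r\le s<t}Z_s\ge\sum_{r\le s<t}G_s-C\alpha\sum_{r\le s<t}R_s^2-\frac{CL}\alpha \tag{6}$$
for all $r\le t\le T$ and all $\alpha\in[1/T,T^2]$ such that $\alpha\max_{r\le s<t}R_s\le c$.

**Proof of Theorem 1.** Put $U=\sum_{s<T}R_s^2$. Apply Lemma 5 to $\min\{1,Z_s^2/(CL^2)\}$ and use (2). With high probability, $\sum_{s<T}Z_s^2\le C(U+D)$.

Since $\ell'$ is Lipschitz and $\lambda\le D$, for every $\beta>0$,
$$\Phi_T\ge-F_T(\beta w^*)\ge|\ell'(0)|\,\beta\sum_{s<T}Z_s-C\beta^2(U+D).$$
Take $\beta=\sqrt{D/(U+D)}$. Proposition 3 gives $\sum_{s<T}Z_s\le C\sqrt{D(U+D)}$. Now use (5), and (6) with $\alpha=c\beta$, to obtain
$$\sum_{s<T}R_s^{1+\gamma}\le C\sqrt{D(U+D)} . \tag{7}$$

If $\gamma\le1$, then $U$ is at most the left side of (7). That side is therefore at most $CD$.

If $\gamma>1$, let $\omega=T^{-1}\sum_{s<T}R_s^{1+\gamma}$. Jensen's inequality gives $U/T\le\omega^{2/(1+\gamma)}$, so
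$$\omega^2\le C\frac DT\Big(\omega^{2/(1+\gamma)}+\frac DT\Big).$$
Hence either $\omega\le CD/T$ or $\omega\le C(D/T)^{(1+\gamma)/(2\gamma)}$. As $D\le T$, the second bound holds in both cases. ∎

**Proof of Corollary 1.** Write $m_t=\sum_{s<t}y_sx_s$. Apply (5) and (6) to the seed set, with $\alpha$ a small constant. This gives $\langle m_{n_0},w^*\rangle\ge cn_0-CL\ge c'n_0$.

For a fixed unit vector $e$, the exponential tail gives $\sum_{s<n_0}|\langle e,x_s\rangle|\le Cn_0$, except with probability $e^{-3n_0}$. A $1/2$-net of size $5^d$ then shows that $|m_{n_0}|\le Cn_0$ with high probability.

Thus, whenever $R_t$ is below a small constant, $\hat w_t$ is the orientation closer to $w^*$. It follows that $\angle(\hat w_t,w^*)\le CR_t$ for every $t\ge n_0$. By the triangle inequality, $\angle(\hat w,w^*)$ is at most three times the average of $\angle(\hat w_t,w^*)$ over $T/2\le t<T$. Theorem 1, Jensen's inequality and Lemma 7 complete the proof. ∎

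### A.5 Proof of Theorem 2

Let $Q=dL$. We may assume that $T$ exceeds any fixed power of $Q$, since the claim is trivial otherwise. Write $v^\perp$ for the component of $v$ orthogonal to $w^*$, and define
$$\beta_t=\langle\theta_t,w^*\rangle,\qquad M_t=I+\sum_{s<t}P_s,\qquad\Psi_t(\beta)=F_t(\beta w^*)-F_t(\theta_t).$$
Strong convexity gives $|\theta_t|^2\le2\Phi_t$. By Proposition 3, all iterates lie in a ball of radius $B\le Q^C$. By (7) and Hölder's inequality,
$$\sum_{s<T}R_s^2\le\sum_{s<T}R_s^{1+\gamma}\le Q^C,\qquad\sum_{s<T}R_s\le Q^CT^{\gamma/(1+\gamma)} . \tag{8}$$

**Step 1: curvature away from $w^*$.** Lemma 2 and $H_t(\theta)\succeq I$ give $H_t(\theta)\succeq Q^{-C}M_t$ for $|\theta|\le B$. The triangle inequality for the sine metric gives $|v^\perp|\le|P_sv|+|v|R_s$, which is also true for seed indices. Squaring and summing over $s<t$,
$$t\,|v^\perp|^2\le Q^C|v|_{M_t}^2 . \tag{9}$$
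Integrate the second derivative of $F_t$ along the segment from $\theta_t$ to $\beta w^*$. This gives $\Psi_t(\beta)\ge Q^{-C}|\theta_t-\beta w^*|_{M_t}^2$, and so
$$t\,|\theta_t^\perp|^2\le Q^C\Psi_t(\beta)\qquad\text{for all }|\beta|\le B. \tag{10}$$
Since $\Psi_t(0)=\Phi_t$, we get $|\theta_t^\perp|\le Q^CT^{-1/2}$ for $T/4\le t\le T$. We consider only such $t$ from now on.

**Step 2: the orientation is correct.** The equation $\nabla F_t(\theta_t)=0$ can be written as
$$|\ell'(0)|\,m_t=\lambda\theta_t+\sum_{s<t}k_s\langle\theta_t,x_s\rangle x_s, \tag{11}$$
where the $k_s\in[0,C]$ are difference quotients of $\ell'$. Taking the inner product with $w^*$,
$$|\ell'(0)|\sum_{s<t}Z_s=\beta_t\Big(\lambda+\sum_{s<t}k_sZ_s^2\Big)+\sum_{s<t}k_s\langle\theta_t^\perp,x_s\rangle\langle w^*,x_s\rangle .$$
By (5), and (6) with a small constant $\alpha$, the left side is at least $cn_0-CL\ge1$. By (2) and (8), the last sum is at most $Q^CT^{\gamma/(1+\gamma)-1/2}$ in absolute value. This is below $1/2$ because $\gamma<1$. The factor multiplying $\beta_t$ lies in $[1,Q^C]$. Therefore
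$$\beta_t\ge Q^{-C},\qquad R_t\le|\theta_t^\perp|/\beta_t\le Q^CT^{-1/2}. \tag{12}$$

**Step 3: a bound over time windows.** By (2), (9) and (12), for every $v$,
$$|\langle v,x_t\rangle|\le|v^\perp||x_t|+|v||Z_t|\le Q^CT^{-1/2}|v|_{M_t}.$$
Thus $h_t\le Q^C/T$, and Lemma 1 gives $\Phi_{t+1}-\Phi_t\le Q^C/T$. We also have $Z_t^2\le Q^C/T$. Hence, for $0\le\beta\le B$,
$$\Psi_{t+1}(\beta)-\Psi_t(\beta)=\ell(\beta Z_t)-\ell(0)+\Phi_{t+1}-\Phi_t\le-|\ell'(0)|\beta Z_t+Q^C/T .$$
The gradient of $F_r$ is $Q^CT$-Lipschitz, so $\Psi_r(\beta_r)\le Q^CTR_r^2$. Summing the increments and using $\beta_r\ge Q^{-C}$, there is a constant $C_2$ such that, for $T/4\le r\le t\le T$,
$$\Psi_t(\beta_r)\le Q^CTR_r^2-|\ell'(0)|\,\beta_r\sum_{r\le s<t}\big(Z_s-Q^{C_2}/T\big). \tag{13}$$

**Step 4: excursions are small.** Let $\rho=(Q^{C_3}/T)^{1/(1+\gamma)}\le1$. Choose $C_3$ large enough that the following two statements hold.

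- By (5), $R_s>\rho$ implies $G_s/2\ge Q^{C_2}/T$.
- By (8), some $r\in[T/4,T/2)$ has $R_r\le\rho$.

Fix $\tau\in[T/2,T]$. Let $r$ be the last index in $[T/4,\tau]$ with $R_r\le\rho$, and let $\sigma=\max\{\rho,R_r,\dots,R_\tau\}$. Apply (6) with $\alpha=c\sigma^{\gamma-1}$. For $c$ small, $C\alpha R_s^2\le G_s/2$ throughout the window. Thus, for $r\le t\le\tau$,
$$\sum_{r\le s<t}Z_s\ge\frac12\sum_{r\le s<t}G_s-CL\sigma^{1-\gamma}.$$
Every index $s>r$ in this sum has $R_s>\rho$. Substitute into (13), and use (10), (12) and $1/T\le T\rho^2$. We obtain $TR_t^2\le Q^C(T\rho^2+\sigma^{1-\gamma})$ for $r\le t\le\tau$. Taking the maximum over $t$,
$$T\sigma^2\le Q^C(T\rho^2+\sigma^{1-\gamma}).$$
So either $\sigma\le Q^C\rho$ or $\sigma^{1+\gamma}\le Q^C/T$. In both cases, $R_\tau\le Q^CT^{-1/(1+\gamma)}$. Finally, $\beta_\tau>0$ gives $\angle(w_\tau,w^*)\le\frac\pi2R_\tau$. ∎

### A.6 Proof of Theorem 3

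Let $g$ be as in Section A.1, and put $f_0(x)=g(x^{(1)})$. For $\varepsilon\le1$, a volume argument gives a set $\mathcal W$ of at least $e^d$ unit vectors within distance $\varepsilon$ of $e_1$, with pairwise angles at least $c\varepsilon$. For $w\in\mathcal W$, define
$$f_w(x)=\begin{cases}f_0(x)&\text{if }|\langle w-e_1,x\rangle|\le|x^{(1)}|/2,\\ g(\langle w,x\rangle)&\text{otherwise.}\end{cases}$$
In the first case, $\langle w,x\rangle$ lies between $x^{(1)}/2$ and $3x^{(1)}/2$. Hence $f_w$ satisfies (N1)–(N3) with target $w$.

Let $\tau=\varepsilon\sqrt{2\log(16N)}$. Let $\tilde f_w$ equal $f_w$ where $|\langle w-e_1,x\rangle|\le\tau$, and $f_0$ elsewhere. By the Gaussian tail bound, $f_w$ and $\tilde f_w$ agree on the whole pool with probability at least $7/8$. Moreover,
$$|\tilde f_w(x)-f_0(x)|\le(3\tau)^\gamma\,\mathbf 1\{|x^{(1)}|\le2\tau\}.$$

All label probabilities lie in $[1/4,3/4]$. By the chain rule, the Kullback–Leibler divergence between the algorithm's observations under $\tilde f_w$ and under $f_0$ is at most $CT\tau^{2\gamma}$. For uniformly random queries, it is at most $CT\tau^{1+2\gamma}$.

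Choose $\varepsilon$ so that $\tau=c(d/T)^{1/(2\gamma)}$ in the first case, and $\tau=c(d/T)^{1/(1+2\gamma)}$ in the second. The divergence is then at most $d/4$. By Fano's inequality, the element of $\mathcal W$ nearest to $\tilde w$ is wrong under some $\tilde f_w$ with probability at least $1-(d/4+\log2)/d\ge1/2$. Under $f_w$, it is wrong with probability at least $3/8$. On this event, $\angle(\tilde w,w)\ge c\varepsilon/2$. ∎

### A.7 Proof of Theorem 4

We keep the notation and events of Section A.5. Sums over $t$ range over $T/2\le t<T$. By (1) and Lemma 5, $\sum_t|x_t|^2\ge cT$ with high probability. For $j\ge n_0$ and any $s$, decomposing $\theta_j$ along $w^*$ and using (2) gives
$$|\langle\theta_j,x_s\rangle|\le Q^C(R_j+R_s+T^{-4}). \tag{14}$$

**Case $\gamma=0$.** We have $\nabla F_{t+1}(\theta_{t+1})=0$. Also, $\nabla F_{t+1}(\theta_t)=-q_ty_tx_t$ with $c\le q_t\le C$, because $|\langle\theta_t,x_t\rangle|\le T^{-3}$. A convex function $F$ with $\Lambda$-Lipschitz gradient satisfies
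$$|\nabla F(u)-\nabla F(v)|^2\le\Lambda\langle\nabla F(u)-\nabla F(v),u-v\rangle .$$
Apply this to $F_{t+1}$ with $\Lambda=Q^CT$, and use (14):
$$|x_t|^2\le Q^CT\,|\langle\theta_{t+1}-\theta_t,x_t\rangle|\le Q^CT(R_t+R_{t+1}+T^{-4}).$$
Summing over $t$ gives $\sum_{T/2\le t\le T}R_t\ge Q^{-C}$, as required.

**Case $0<\gamma<1$.** Combine (11), (14), (8) and Theorem 2. For all $T/2\le t\le T$, they give
$$|m_t|\le\bar m:=Q^CT^{\gamma/(1+\gamma)} .$$
Next, expand
$$|m_{t+1}|^2-|m_t|^2=|x_t|^2+2\langle m_t,x_t\rangle f(x_t)+2\langle m_t,x_t\rangle\big(y_t-f(x_t)\big).$$
The last terms are martingale differences. Set them to zero when $|\langle m_t,x_t\rangle|>C\bar m\sqrt d\,L$, which changes nothing on our event. By Azuma's inequality, with high probability their sum is at most $\bar mQ^C\sqrt T$ in absolute value. By (N3) and (2), $|f(x_t)|\le Q^C(R_t+T^{-4})^\gamma$. Summing over $t$,
$$cT\le\bar m^2+\bar mQ^C\sqrt T+\bar mQ^C\sum_t(R_t+T^{-4})^\gamma .$$
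Since $\gamma/(1+\gamma)<1/2$ and $T$ exceeds a large power of $Q$, the first two terms add up to less than $cT/2$. The average of $(R_t+T^{-4})^\gamma$ is therefore at least $Q^{-C}T^{-\gamma/(1+\gamma)}$. Jensen's inequality gives the claim.

The statement about excess risk follows from Lemma 7 and another application of Jensen's inequality. ∎

## B Technical results

We use the following known facts (Lovász and Vempala, 2007; see also Balcan and Long, 2013). Marginals of an isotropic log-concave distribution are isotropic log-concave. In dimension at most three, an isotropic log-concave density $p$ satisfies, with absolute constants,
$$p(z)\le Ce^{-c|z|}\ \text{ for all }z,\qquad p(z)\ge c\ \text{ for }|z|\le c. \tag{15}$$

**Lemma 4 (Sections).** *Let $w,e,e'$ be orthonormal and $|\zeta|\le c$. Let $X\sim\mu_{w,\zeta}$ or $X\sim\mu$. The density of $\langle e,X\rangle$ at $u$ is at most $Ce^{-c|u|}$, and it is at least $c$ on $[-c,c]$. The density of $(\langle e,X\rangle,\langle e',X\rangle)$ is at most $C$.*

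**Proof.** For $\mu$, this is (15). For $\mu_{w,\zeta}$, each density is a marginal density of dimension two or three, divided by the density of $\langle w,X\rangle$ at $\zeta$. By (15), the divisor lies between two positive constants. ∎

**Lemma 5 (Adapted Chernoff bound).** *Let $\chi_s\in[0,1]$ be $\mathcal F_{s+1}$-measurable, and let $p_s=\mathbb E[\chi_s\mid\mathcal F_s]$. For $z>0$, with probability at least $1-2e^{-z}$, for all $t$,*
$$\frac12\sum_{s<t}p_s-z\le\sum_{s<t}\chi_s\le2\sum_{s<t}p_s+z .$$

**Proof.** By convexity, $\mathbb E[e^{-\chi_s}\mid\mathcal F_s]\le e^{-p_s/2}$ and $\mathbb E[e^{\chi_s}\mid\mathcal F_s]\le e^{2p_s}$. Apply the maximal inequality to the two resulting nonnegative supermartingales. ∎

**Lemma 6 (A dimension-free determinant bound).** *Let $\Pi_1,\dots,\Pi_n$ be orthogonal projections of rank $d-1$ in $\mathbb R^d$, and let $\Sigma_j=I+\sum_{i<j}\Pi_i$. Then*
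$$\sum_{j=1}^n\|\Pi_j\Sigma_j^{-1}\Pi_j\|\le4\log(n+1).$$

**Proof.** Let $u_j=\|\Pi_j\Sigma_j^{-1}\Pi_j\|$. Since $I\preceq\Sigma_j\preceq jI$, the $d-1$ nonzero eigenvalues of $\Pi_j\Sigma_j^{-1}\Pi_j$ lie in $[1/j,1]$. Therefore
$$\frac{\det\Sigma_{j+1}}{\det\Sigma_j}=\det(I+\Pi_j\Sigma_j^{-1}\Pi_j)\ge(1+u_j)(1+1/j)^{d-2}.$$
Multiply over $j$ and use $\det\Sigma_{n+1}\le(n+1)^d$. This gives $\prod_j(1+u_j)\le(n+1)^2$. We conclude with $u\le2\log(1+u)$ on $[0,1]$. ∎

**Lemma 7 (Risk and angle).** *Under (N1), $\mathcal E(w)\ge c\,\angle(w,w^*)^{1+\gamma}$. Under (N1) and (N3), $\mathcal E(w)\le C\,\angle(w,w^*)^{1+\gamma}$.*

**Proof.** Let $\phi=\angle(w,w^*)$. The excess risk is the integral of $|f|$ over the region where the two halfspaces disagree. Project onto a plane containing $w$ and $w^*$. This region becomes a double wedge of angle $\phi$, on which $|\langle w^*,z\rangle|\le\phi|z|$. The upper bound follows from (N3) and (15), by integrating in polar coordinates.

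For the lower bound, (15) shows that the wedge has mass at least $c\phi$. For $c'$ small, the slab $|\langle w^*,z\rangle|\le c'\phi$ has at most half of that mass. Outside the slab, (N1) gives $|f|\ge c\phi^\gamma$. ∎
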